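# FABER–MANTEUFFEL THEOREMS FOR SMOOTH NORMS AND STEP-DEPENDENT METRICS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

**1.1. Motivation.** We study Krylov methods for a nonsingular complex $N\times N$ system

$$Ax=b$$

that minimize a norm of the error at every step and can be run with a short recursion. When the norm comes from one fixed inner product, the Faber–Manteuffel theorem [FaMa84] confines such methods to a small class of matrices. Barth and Manteuffel [BaMa94] showed that the biconjugate gradient (BCG) method escapes this restriction. It has a three-term recursion and, barring breakdown, it minimizes an inner product norm. That norm is a *variable metric*: it depends on the initial guess $x_0$.

We ask whether the dependence on $x_0$ is necessary. Could it be traded for a norm that does not come from an inner product, or for one that changes from step to step? Such norms could be tailored to $A$ in advance. They would be equivalent to the Euclidean norm uniformly in $x_0$, which is the property missing from the error bound in [BaMa94].

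Let $d$ be the degree of the minimal polynomial of $A$. We prove the following for norms that do not depend on $x_0$.

1. Allow a different strictly convex, continuously differentiable norm at each step. An optimal three-term recursion is possible if and only if $d\le3$, or $A$ is diagonalizable with collinear eigenvalues. This is exactly the Faber–Manteuffel class (Theorem 4.2).
2. Allow one norm whose square is $C^2$ with positive definite Hessian away from the origin. If $d\ge 2s-1$, an optimal $s$-term recursion is possible only when it is already possible with a fixed inner product (Theorem 5.3).
3. Allow a different inner product at each step. If $d>(s-1)^2$, an optimal $s$-term recursion is possible if and only if $A$ is diagonalizable with collinear eigenvalues (Theorem 5.5). For small $d$ this freedom can help: Example 5.6 has $s=4$ and $d=5$, and lies outside the Faber–Manteuffel class.

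Section 2 reviews earlier work and defines the methods. Section 3 examines the last steps before termination. Three-term recursions are treated in Section 4 and longer ones in Section 5. Section 6 lists the cases left open.

**1.2. Notation.** Scalars are complex and arithmetic is exact.

| Symbol | Meaning |
|---|---|
| $\mathcal P_k$ | Polynomials of degree at most $k$. |
| $\mathrm{sp}\{\cdot\}$ | Complex linear span. |
| $\mathcal K_n(v,A)$ | $\mathrm{sp}\{v,Av,\dots,A^{n-1}v\}$. |
| $d(v,A)$ | Dimension of the cyclic subspace generated by $v$. |
| $e_n,\ r_n,\ z_n$ | Error $x-x_n$, residual $Ae_n$, and step $x_{n+1}-x_n$. |
| $\mathcal U^*$ | Linear functionals on $\mathcal U$, written as rows $\xi,\eta,\theta,\omega$. |
| $F,\ F^*$ | A norm and its dual norm. |
| $df,\ \partial_\zeta f$ | Real differential and Wirtinger derivative of $f$. |
| $s,\ m$ | Length $s\ge3$ of the recursion, and $m=s-2$. |

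## 2. Optimal methods in general norms.

**2.1. The conjugate gradient method.** Let $B$ be Hermitian positive definite (HPD). The conjugate gradient (CG) method minimizes $\|e_n\|_B$ over $x_n\in x_0+\mathcal K_n(r_0,A)$. We call $A$ *$B$-normal($m$)* if its $B$-adjoint is $q(A)$ for some $q\in\mathcal P_m$. Such a $B$ exists exactly when $A$ is diagonalizable and $\bar\lambda=q(\lambda)$ on its spectrum for some $q\in\mathcal P_m$. For $m=1$ the last condition says that the eigenvalues are collinear.

**THEOREM 2.1** ([FaMa84]). *The CG direction vectors satisfy an $s$-term recursion for every $x_0$ if and only if $d\le s$ or $A$ is $B$-normal($s-2$).*

Our proofs use only the easy "if" part. The history of the theorem is given in [LiSt08], and other proofs in [FaLiTi08]. There are versions for a fixed non-Hermitian form [FaMa87, JoYo87]. Multiple recursions in a fixed inner product are studied in [BaMa00, Li07], and the choice of inner product in [HeSo26]. Krylov methods that minimize other norms have been constructed with a stored basis [VaCo21].

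We know of no version of Theorem 2.1 for general norms or for step-dependent ones. The existing proofs use an adjoint and formulas for the recursion coefficients, and a general norm provides neither. From [FaMa84] we borrow the idea of passing by continuity to initial vectors in a smaller invariant subspace.

**2.2. Norms chosen in advance.** We call a norm *smooth* if it is strictly convex and is $C^1$ away from the origin. The $\ell^p$ norms with $1<p<\infty$ are smooth. We call a norm *elliptic* if its square is $C^2$ with positive definite real Hessian away from the origin. Inner product norms are elliptic, and elliptic norms are smooth.

**Definition 2.2.** Let $F_1,F_2,\dots$ be smooth norms on $\mathbb C^N$ that do not depend on $x_0$. The *optimal iterate* $x_n$ minimizes $F_n(e_n)$ over $x_0+\mathcal K_n(r_0,A)$. The optimal iterates *have an $s$-term recursion* if the following holds for a dense set of $x_0$. With $d_0=d(r_0,A)$, there are vectors $p_j$ such that $\mathrm{sp}\{p_0,\dots,p_{n-1}\}=\mathcal K_n(r_0,A)$ for $n\le d_0$, and

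$$
\begin{aligned}
z_n&\in\mathrm{sp}\{p_n\}, && 0\le n\le d_0-1,\\
Ap_n&\in\mathrm{sp}\{p_{n-m},\dots,p_{n+1}\}, && 0\le n\le d_0-2.
\end{aligned}\tag{2.1}
$$

Here $p_j=0$ for $j<0$.

This is the Orthodir form of Theorem 2.1, with no assumption on how the coefficients are found. Asking only for a dense set allows occasional breakdowns. Residual minimization is included, since $F(A\,\cdot)$ is as regular as $F$.

**2.3. Vectors of least norm.** Let $F$ be a smooth norm on a finite-dimensional space $\mathcal U$. For nonzero $\xi\in\mathcal U^*$, let $y(\xi)$ be the vector of least norm with $\xi y=1$. We use two standard facts from convex analysis.

**(N1)** The point of least norm in an affine subspace is unique. It depends continuously on the subspace as long as the dimension is fixed.

**(N2)** The norm $F^*$ is smooth, and $F^*(\xi)=1/F(y(\xi))$. The map $\xi\mapsto y(\xi)$ is a homeomorphism onto $\mathcal U\setminus\{0\}$, with $y(c\xi)=y(\xi)/c$, and

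$$d\log F(y(\xi))\,\dot y=\operatorname{Re}\xi\dot y,\qquad d\log F^*(\xi)\,\dot\xi=\operatorname{Re}\dot\xi\,y(\xi).$$

For elliptic $F$ we also need the derivative of this map. Let $u=y(\omega)$ and $\mathcal U'=\ker\omega$. Identify $\mathcal U'^*$ with the functionals that vanish at $u$. Since $dF(u)$ vanishes on $\mathcal U'$, the Hessian $H$ of $\log F$ at $u$ is positive definite on $\mathcal U'$. Hence

$$H(R\theta,v)=\operatorname{Re}\theta v,\qquad v\in\mathcal U',\tag{2.2}$$

defines a real-linear bijection $R:\mathcal U'^*\to\mathcal U'$. For small $\theta\in\mathcal U'^*$ we have $y(\omega+\theta)=(u+v)/(1+\theta v)$, where $v\in\mathcal U'$ is small and minimizes $\log F(u+v)-\log|1+\theta v|$. The implicit function theorem gives

$$y(\omega+\theta)=u+R\theta+o(\theta).\tag{2.3}$$

## 3. The last steps of the iteration.

Fix smooth norms $F_n$ and a cyclic subspace $\mathcal W$ of dimension $d$. The restriction of $A$ to $\mathcal W$ has the same minimal polynomial as $A$.

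From now on, $\mathcal U$ denotes an invariant subspace of $\mathcal W$. Each eigenvalue has a single Jordan block on $\mathcal U$. The cyclic vectors are therefore dense in $\mathcal U$. The *cyclic functionals*, for which $\xi,\xi A,\dots$ span $\mathcal U^*$, are dense in $\mathcal U^*$.

**3.1. Counting back from termination.** Let $\dim\mathcal U=n+1$ and $0\le k\le n-1$. If $\xi,\xi A,\dots,\xi A^k\in\mathcal U^*$ are independent, let $y_k(\xi)$ minimize $F_{n-k}$ on

$$\{y\in\mathcal U:\ \xi y=1,\quad \xi A^jy=0\ \text{ for }1\le j\le k\}.\tag{3.1}$$

These vectors are the last errors of a run of the method. To see this, let $\xi$ be cyclic, and define $e_0\in\mathcal U$ by $\xi e_0=1$ and $\xi A^je_0=0$ for $1\le j\le n$. Since $A$ is nonsingular, the Cayley–Hamilton theorem gives $\xi A^{n+1}e_0\ne0$. The matrix $(\xi A^{i+j}e_0)$, with $0\le i\le n$ and $1\le j\le n+1$, is then antitriangular and nonsingular. Thus $e_0$ is cyclic for $\mathcal U$, and the set (3.1) equals $e_0+\mathcal K_{n-k}(r_0,A)$. It follows that

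$$y_k(\xi)=e_{n-k},\qquad e_{n+1}=0.\tag{3.2}$$

Call $\xi$ *$k$-regular* if $\xi,\dots,\xi A^k$ are independent and $\xi A^{j+1}y_j(\xi)\neq0$ for $0\le j<k$. This is an open condition. For such $\xi$ put

$$\mathcal S_k(\xi)=\mathrm{sp}\{y_0(\xi),\dots,y_k(\xi)\}.$$

These $k+1$ vectors are independent, as one sees by applying $\xi A,\dots,\xi A^k$ and then $\xi$ to a linear relation. So $\mathcal S_k(\xi)$ is continuous in $\xi$. It is unchanged when $\xi$ is multiplied by a nonzero scalar. By convention, $\mathcal S_{-1}=\{0\}$ and every nonzero functional is $(-1)$-regular.

A *section* of $\mathcal S_k$ on $\mathcal U$ is a continuous map $G:\mathcal U^*\setminus\{0\}\to\mathcal U$ such that $G(\xi)\in\mathcal S_k(\xi)$ for every $k$-regular $\xi$.

**LEMMA 3.1.** *If the optimal iterates have an $s$-term recursion and $s\le\dim\mathcal U\le d-1$, then $\xi\mapsto Ay_0(\xi)$ is a section of $\mathcal S_m$ on $\mathcal U$.*

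*Proof.* Let $\dim\mathcal U=n+1$. By continuity, it suffices to treat an $m$-regular $\xi$ that is cyclic. In the run (3.2), the steps $z_{n-m},\dots,z_n$ form a basis of $\mathcal S_m(\xi)$, and $z_n=y_0(\xi)$.

Choose an invariant subspace $\mathcal U^+\subset\mathcal W$ that contains $\mathcal U$ as a hyperplane. Let $e_0'\to e_0$ through cyclic vectors of $\mathcal U^+$. By (N1), $e_j'\to e_j$ for $j\le n+1$. Also $e'_{n+2}=0$, so $z'_{n+1}=e'_{n+1}\ne0$.

By optimality, $v'=z'_{n+1}/F_{n+1}(z'_{n+1})$ has $F_{n+1}$-distance one from $\mathcal K_{n+1}(r_0',A)$. This subspace tends to $\mathcal U$, so along a subsequence $v'\to v\notin\mathcal U$. In particular, $z'_{n-m},\dots,z'_{n+1}$ are eventually independent.

These steps depend continuously on the initial error in a neighborhood of $e_0'$ in $\mathbb C^N$. Wherever (2.1) holds in that neighborhood, they are nonzero multiples of the corresponding $p_j$. By density,

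$$Az_n'\in\mathrm{sp}\{z'_{n-m},\dots,z_n',v'\}.$$

In the limit, $Az_n\in\mathcal S_m(\xi)\oplus\mathrm{sp}\{v\}$. The coefficient of $v$ vanishes because $Az_n\in\mathcal U$. □

**3.2. Removing an eigenvalue.** Let $\omega\in\mathcal U^*$ be a left eigenvector, $\omega A=\lambda\omega$. Put $\mathcal U'=\ker\omega$ and $u=y_0(\omega)$. Near $\omega$, the problems (3.1) reduce to the same problems on $\mathcal U'$.

**LEMMA 3.2.** *Let $0\le k\le\dim\mathcal U-2$, and let $\eta\in\mathcal U^*$ have a $(k-1)$-regular restriction $\eta'$ to $\mathcal U'$. Suppose that, as $\epsilon\to0$ through nonzero values,*

$$\xi_\epsilon\to\omega,\qquad\sigma_\epsilon\to\lambda,\qquad \xi_\epsilon(A-\sigma_\epsilon I)=\gamma_\epsilon\eta,\quad\gamma_\epsilon\ne0.$$

*Then $\xi_\epsilon$ is $k$-regular for small $\epsilon$, and $\mathcal S_k(\xi_\epsilon)\to\mathrm{sp}\{u\}\oplus\mathcal S_{k-1}(\eta')$.*

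*Proof.* We have $y_0(\xi_\epsilon)\to u$ and $\xi_\epsilon Ay_0(\xi_\epsilon)\to\lambda\neq0$. For $1\le j\le k$, the substitution $v=-\gamma_\epsilon y/\sigma_\epsilon$ turns the constraints for $y_j(\xi_\epsilon)$ into the equivalent system

$$\xi_\epsilon Av=0,\qquad\eta v=1,\qquad\eta A^iv=0\quad(1\le i\le j-1).$$

Here $\xi_\epsilon A\to\lambda\omega$. The limiting constraints are independent and are those for $y_{j-1}(\eta')$ on $\mathcal U'$. The two problems use the same norm, so (N1) gives

$$v_j:=-\gamma_\epsilon y_j(\xi_\epsilon)/\sigma_\epsilon\to y_{j-1}(\eta').$$

For $1\le j<k$, the number $\xi_\epsilon A^{j+1}y_j(\xi_\epsilon)=-\sigma_\epsilon\eta A^jv_j$ has a nonzero limit. Both assertions follow. □

Such a family exists for every cyclic $\eta$. Let $\nu$ be the multiplicity of $\lambda$ on $\mathcal U$, and take

$$\xi_\epsilon=c\,\epsilon^\nu\eta\,(A-(\lambda+\epsilon)I)^{-1}.\tag{3.3}$$

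This is holomorphic at $\epsilon=0$, with value $-c\,\eta\,\Pi(A-\lambda I)^{\nu-1}$, where $\Pi$ is the spectral projector. Since $\eta$ is cyclic, that value is a nonzero left eigenvector. We choose $c$ so that it equals $\omega$.

**LEMMA 3.3.** *Let $0\le k\le\dim\mathcal U-2$.*

*(a) If $k=0$ or the norms are elliptic, the only constant section of $\mathcal S_k$ is zero.*

*(b) If $k\le1$ or the norms are elliptic, every section $G$ of $\mathcal S_k$ satisfies $G(\omega)\in\mathrm{sp}\{y_0(\omega)\}$ at every left eigenvector $\omega$.*

*Proof.* For $k=0$, part (b) is the definition of a section and part (a) follows from (N2). Let $k\ge1$, and assume (a) for $k-1$ on all invariant subspaces of dimension at least $k+1$.

For (b), apply Lemma 3.2 to the family (3.3). It shows that $G(\omega)-(\omega G(\omega))u$ lies in $\mathcal S_{k-1}(\eta')$ whenever $\eta'$ is $(k-1)$-regular and is the restriction of a cyclic functional. These restrictions are dense. The vector is therefore a constant section of $\mathcal S_{k-1}$ on $\mathcal U'$, and so it is zero.

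For (a), suppose that $v\ne0$ is a constant section. By (b), $v$ is parallel to $y_0(\omega)$ for every left eigenvector $\omega$. By (N2), there is only one left eigenvector up to scale. Thus $A$ is a single Jordan block on $\mathcal U$, of size $\nu\ge3$, and we may take $v=u$.

Differentiating $\xi_\epsilon(A-(\lambda+\epsilon)I)=c\,\epsilon^\nu\eta$ at $\epsilon=0$ gives $\dot\xi_0(A-\lambda I)=\omega$. Hence $\dot\xi_0=\theta+c'\omega$, where $\theta$ is the unique functional with $\theta(A-\lambda I)=\omega$ and $\theta u=0$. This $\theta$ is nonzero and does not depend on $\eta$.

If $\eta'$ is $(k-1)$-regular, both $u$ and $y_0(\xi_\epsilon)$ lie in $\mathcal S_k(\xi_\epsilon)$. By (2.3), for real $\epsilon\to0$,

$$\big(y_0(\xi_\epsilon)-u\big)/\epsilon\to R\theta-c'u.$$

Lemma 3.2 gives $R\theta\in\mathcal S_{k-1}(\eta')$. By density, $R\theta$ is a nonzero constant section of $\mathcal S_{k-1}$, a contradiction. □

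**COROLLARY 3.4.** *Suppose that the optimal iterates have an $s$-term recursion, that $d>s$, and that either $s=3$ or the norms are elliptic. Then $A$ is diagonalizable. If $u_1,\dots,u_d$ is an eigenvector basis of $\mathcal W$, then*

$$dF_n(u_i)\ \text{ vanishes on }\ \mathrm{sp}\{u_j\}\qquad(j\ne i,\quad m+1\le n\le d-2).\tag{3.4}$$

*Proof.* Let $\dim\mathcal U=n+1$ with $n$ in the stated range, and let $\omega A=\lambda\omega$ on $\mathcal U$. By Lemmas 3.1 and 3.3(b), $u=y_0(\omega)$ is an eigenvector. Since $\omega u=1$, its eigenvalue is $\lambda$ and it is not in $(A-\lambda I)\mathcal U$. So $\lambda$ is simple on $\mathcal U$.

Any Jordan chain of length two in $\mathcal W$ would lie in some such $\mathcal U$. Hence $A$ is diagonalizable. To obtain (3.4), take $\mathcal U$ to contain $u_i$ and $u_j$, and apply (N2). □

We write $\lambda_i$ for the eigenvalue of $u_i$, and $\omega_1,\dots,\omega_d$ for the dual basis. For a set $K$ of indices, $\mathcal U_K=\mathrm{sp}\{u_j:j\in K\}$.

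## 4. Three-term recursions.

It remains to locate the eigenvalues. The recursion will give proportionality relations, with complex factors, between the partial derivatives of two real functions. The next lemma forces those factors to be real at suitable points.

**LEMMA 4.1.** *Let $f$ and $g$ be real continuous functions on a disk about $\zeta_0\in\mathbb C$ that are $C^1$ away from $\zeta_0$. Suppose that $f$ is convex with unique minimizer $\zeta_0$, that $\zeta_0$ also minimizes $g$, and that $\partial_\zeta g=\kappa\,\partial_\zeta f$ for $\zeta\ne\zeta_0$. Then $\kappa(\zeta)$ is real and nonnegative at points arbitrarily close to $\zeta_0$.*

*Proof.* For $c$ slightly larger than $f(\zeta_0)$, the set $\{f\le c\}$ is an arbitrarily small compact neighborhood of $\zeta_0$. On it, $g$ attains its maximum at some $\zeta\ne\zeta_0$. Convexity gives $\nabla f(\zeta)\ne0$. The Lagrange multiplier rule gives $\nabla g(\zeta)=t\,\nabla f(\zeta)$ with $t\ge0$, so $\kappa(\zeta)=t$. □

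**THEOREM 4.2.** *There exist smooth norms $F_1,F_2,\dots$ whose optimal iterates have a three-term recursion if and only if $d\le3$, or $A$ is diagonalizable with collinear eigenvalues.*

*Proof.* Sufficiency follows from Theorem 2.1. For necessity let $d\geq4$. By Corollary 3.4, $A$ is diagonalizable. We show that any three eigenvalues, say $\lambda_1,\lambda_2,\lambda_3$, are collinear.

Work in $\mathcal U_{\{1,2,3\}}$, where $y_0$ is defined by $F_2$ and $y_1$ by $F_1$. Dual norms refer to this subspace. For $(\tau,\zeta)\in\mathbb C^2$ put

$$\xi=\omega_1+\tau\omega_2+\zeta\omega_3,\qquad f(\tau,\zeta)=F_2^*(\xi),\qquad g(\tau,\zeta)=\min_{\alpha\in\mathbb C}F_1^*\big(\xi(I-\alpha A)\big).$$

*Step 1: the function $f$.* It is convex and $C^1$. By (N1), it has a unique minimizer on every affine subspace of $\mathbb C^2$. By (N2),

$$2\partial_\tau\log f=\omega_2y_0,\qquad2\partial_\zeta\log f=\omega_3y_0.\tag{4.1}$$

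Since $y_0(\omega_1)=u_1$ by (3.4), the minimum of $f$ is at the origin.

*Step 2: the function $g$.* The quantity minimized in $g$ is comparable to

$$|1-\alpha\lambda_1|+|1-\alpha\lambda_2||\tau|+|1-\alpha\lambda_3||\zeta|.$$

For $j=2,3$, the sum $|1-\alpha\lambda_1|+|1-\alpha\lambda_j|$ has a positive lower bound independent of $\alpha$. Together with the choice $\alpha=1/\lambda_1$, this gives constants $c,C>0$ such that

$$c(|\tau|+|\zeta|)\le g(\tau,\zeta)\le C(|\tau|+|\zeta|)\qquad(|\tau|,|\zeta|\le1).\tag{4.2}$$

It also shows that the minimizing $\alpha$ tends to $1/\lambda_1$ at the origin.

Let $(\tau,\zeta)\ne0$. Let $\eta$ be the functional that corresponds to $y_1$ under (N2) for the norm $F_1$. By the optimality of $y_1$, it vanishes on $\ker\xi\cap\ker\xi A$. Since $\eta y_1=1$, we have $\eta=\xi(I-\alpha A)$, with $\alpha$ continuous in $\xi$.

Every functional $\xi(I-\alpha'A)$ takes the value one at $y_1$. Its dual norm is therefore at least $1/F_1(y_1)=F_1^*(\eta)$. So $\alpha$ is the minimizer in $g$, and it is unique by (N1).

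The minimum of a $C^1$ family with a unique, continuously varying minimizer may be differentiated with the minimizer held fixed. Hence $g$ is $C^1$ away from the origin, and

$$2\partial_\tau\log g=(1-\alpha\lambda_2)\,\omega_2y_1,\qquad2\partial_\zeta\log g=(1-\alpha\lambda_3)\,\omega_3y_1.\tag{4.3}$$

*Step 3: the recursion.* For small $(\tau,\zeta)\ne0$, the functional $\xi$ is $1$-regular, because $\xi Ay_0\to\lambda_1$. Lemma 3.1 gives

$$(A-\beta I)y_0=\gamma y_1.$$

Applying $\xi A$ and $\xi$ yields $\beta=\xi A^2y_0/\xi Ay_0$ and $\gamma=\xi Ay_0-\beta$. Both are continuous, and $\beta\to\lambda_1$ at the origin.

Moreover $\gamma\ne0$. Otherwise $y_0$ would be an eigenvector close to $u_1$, hence a multiple of $u_1$. By (N2), $\xi$ would then be a multiple of $\omega_1$.

Combining this with (4.1) and (4.3), we obtain

$$\partial_\tau g=\kappa_2\,\partial_\tau f,\qquad\partial_\zeta g=\kappa_3\,\partial_\zeta f,\qquad\kappa_j=\frac gf\,\frac{(1-\alpha\lambda_j)(\lambda_j-\beta)}{\gamma}.\tag{4.4}$$

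For a small $\delta>0$, the $\kappa_j$ are continuous and nonzero on the set $|\tau|,|\zeta|\le\delta$ with the origin removed. As $(\tau,\zeta)\to0$,

$$\frac{\kappa_3}{\kappa_2}\to\left(\frac{\lambda_3-\lambda_1}{\lambda_2-\lambda_1}\right)^2.\tag{4.5}$$

*Step 4: both factors are positive at some points.* Fix $\tau\neq0$ with $|\tau|$ much smaller than $\delta$. By (4.2), any minimizer of $g(\tau,\cdot)$ on $|\zeta|\le\delta$ is $O(|\tau|)$, and so is interior. By (4.4), $\partial_\zeta f=0$ there. The point is thus the unique minimizer $\zeta(\tau)$ of $f(\tau,\cdot)$. Lemma 4.1 and the continuity of $\kappa_3$ give

$$\kappa_3(\tau,\zeta(\tau))>0.$$

Now put $\hat f(\tau)=\min_\zeta f(\tau,\zeta)$ and $\hat g(\tau)=\min_{|\zeta|\le\delta}g(\tau,\zeta)$. Both minima are attained only at $\zeta(\tau)$. So both functions are $C^1$ for small $\tau\ne0$, and

$$\partial_\tau\hat g=\kappa_2(\tau,\zeta(\tau))\,\partial_\tau\hat f.$$

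The function $\hat f$ is convex with unique minimizer $0$. By (4.2), $\hat g$ is continuous at $0$ and has its minimum there. Lemma 4.1 gives arbitrarily small $\tau\neq0$ with $\kappa_2(\tau,\zeta(\tau))>0$.

The limit in (4.5) is therefore nonnegative, so $(\lambda_3-\lambda_1)/(\lambda_2-\lambda_1)$ is real. □

The steps of the methods BCG($p$) in [BaMa94] are multiples of the right Lanczos vectors, which satisfy a three-term recursion. This gives the following answer to the question of Section 1.

**COROLLARY 4.3.** *Let $d\ge4$, and suppose that $A$ is not $B$-normal(1) for any HPD $B$. Let the left starting vector of BCG($p$) be chosen by any rule for which the method reaches the solution without breakdown on a dense set of initial guesses. Then no sequence of smooth norms independent of $x_0$ makes all these runs optimal.*

## 5. Longer recursions.

**5.1. Weighted divided differences.** In this subsection the optimal iterates have an $s$-term recursion, and one of the following holds.

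- **Case I.** All the $F_n$ equal one elliptic norm, and $d>s$.
- **Case II.** Every $F_n$ is an inner product norm, and $d\ge2s-1$.

In both cases, (3.4) holds for the norms $F_{d-2-l}$ with $0\le l\le m$.

Fix a set $J$ of $d-1$ indices. Let $K\subset J$ have $d-1-l$ elements, where $0\le l\le m$. On $\mathcal U_K$ the vector $y_0$ is defined by $F_{d-2-l}$, so $y_0(\omega_i)=u_i$ for $i\in K$. Let $R_i$ be the operator (2.2) at this point.

**LEMMA 5.1.** *Let $G$ be a section of $\mathcal S_k$ on $\mathcal U_K$, with $0\le k\le|K|-2$. Suppose that*

$$G(\omega_i+\theta)=cu_i+M\theta+o(\theta),\qquad\theta\in\mathcal U_{K\setminus i}^*,$$

*where $M$ is real-linear with values in $\mathcal U_{K\setminus i}$. Then the map*

$$L\eta=(M-cR_i)\big(\eta(A-\lambda_iI)^{-1}\big)$$

*and its conjugate-linear part are sections of $\mathcal S_{k-1}$ on $\mathcal U_{K\setminus i}$.*

*Proof.* Let $\eta$ be $(k-1)$-regular on $\mathcal U_{K\setminus i}$. Put $\theta=\eta(A-\lambda_iI)^{-1}$, with the inverse taken on that subspace, and $\xi_\epsilon=\omega_i+\epsilon\theta$ for real $\epsilon$. Then $\xi_\epsilon(A-\lambda_iI)=\epsilon\eta$, so Lemma 3.2 applies.

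The vector $(G(\xi_\epsilon)-cy_0(\xi_\epsilon))/\epsilon$ lies in $\mathcal S_k(\xi_\epsilon)$ and tends to $L\eta\in\mathcal U_{K\setminus i}$. Thus $L\eta\in\mathcal S_{k-1}(\eta)$. The conjugate-linear part is $\tfrac12(L\eta+\mathrm iL(\mathrm i\eta))$. It is also a section, because $\mathcal S_{k-1}(\mathrm i\eta)=\mathcal S_{k-1}(\eta)$. □

We next show that

$$R_i(\zeta\omega_j)=\big(h^{(l)}_{ij}\,\bar\zeta+c_{ij}\zeta\big)u_j,\qquad h^{(l)}_{ij}>0,\tag{5.1}$$

with coefficients that depend on $K$ only through $l$.

In Case II the $u_j$ are orthogonal by (3.4). A direct computation gives $c_{ij}=0$ and

$$h_{ij}^{(l)}=t_l(j)/t_l(i),\qquad t_l(j)=F_{d-2-l}(u_j)^{-2}.\tag{5.2}$$

In Case I, apply Lemma 5.1 to the section $Ay_0$ on $\mathcal U_J$, for which $c=\lambda_i$ and $M=AR_i$. By Lemma 3.3(b), the resulting section maps $\mathrm{sp}\{\omega_j\}$ into $\mathrm{sp}\{u_j\}$. So $R_i$ maps the first of these spaces onto the second.

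By (2.2), the planes $\mathrm{sp}\{u_j\}$, $j\in J\setminus i$, are then orthogonal for the Hessian $H$. The operator $R_i$ for a smaller set $K$ is therefore the restriction of the one for $J$. On each plane, the real form $\operatorname{Re}[\zeta'(h_{ij}\bar\zeta+c_{ij}\zeta)]$ is symmetric and positive definite, which forces $h_{ij}>0$. This proves (5.1), with $h^{(l)}_{ij}=h_{ij}$ independent of $l$.

Write $\mu_j=\bar\lambda_j$. For distinct indices in $J$, define

$$[i,j]=h^{(0)}_{ij}\,\frac{\lambda_j-\lambda_i}{\mu_j-\mu_i},\qquad[T,i,j]=\frac{[T,j]-h^{(l)}_{ij}\,[T,i]}{\mu_j-\mu_i},\tag{5.3}$$

where $T$ is a tuple of length $l$, $1\le l\le m$. If all the weights are one, these brackets are the divided differences of the data $\mu_j\mapsto\lambda_j$.

**LEMMA 5.2.** *For a tuple $T$ of length $l$, $1\le l\le m+1$, the map*

$$L_T:\ \sum_j\zeta_j\omega_j\mapsto\sum_j[T,j]\,\bar\zeta_ju_j$$

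*is a section of $\mathcal S_{m-l}$ on $\mathcal U_{J\setminus T}$. In particular, every bracket with $m+2$ entries vanishes.*

*Proof.* For $l=1$, apply Lemma 5.1 to $Ay_0$ and take the conjugate-linear part. To pass from $T$ to $(T,i)$, do the same with $G=L_T$, for which $c=[T,i]$ and $M$ is the restriction of $L_T$. By (5.1), the coefficients obtained are those in (5.3). Finally, a section of $\mathcal S_{-1}$ is zero. □

**5.2. A single norm.** The weights are not known in advance, but the equations of Lemma 5.2 allow us to eliminate them.

**THEOREM 5.3.** *Let $d\ge2s-1$. There exists an elliptic norm, the same at every step, whose optimal iterates have an $s$-term recursion if and only if $A$ is $B$-normal($s-2$) for some HPD $B$.*

*Proof.* Sufficiency follows from Theorem 2.1. For necessity we are in Case I, with $|J|\ge2m+2$.

For positive numbers $t_j$, replacing $h_{ij}$ by $h_{ij}t_i/t_j$ multiplies each bracket $[i,\dots,j]$ by $t_i/t_j$. Such a rescaling does not change which brackets vanish.

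Brackets with two entries are nonzero. By Lemma 5.2, there is a $k$ with $1\le k\le m$ such that all brackets with $k+2$ entries vanish, while $[T,j]\ne0$ for some $j$ and some $T$ of length $k$. Put $K=J\setminus T$, so that $|K|\ge k+2$.

For distinct $i,j\in K$, the equation $[T,i,j]=0$ reads $[T,j]=h_{ij}[T,i]$. Hence $t_j=|[T,j]|$ is positive on $K$, and $h_{ij}=t_j/t_i$. After rescaling, $h_{ij}=1$ on $K$.

Brackets with all entries in $K$ are now ordinary divided differences, and those of order $k+1$ vanish. Therefore

$$\lambda_j=q(\mu_j)\qquad(j\in K)$$

for a polynomial $q$ of exact degree $k'$, where $1\le k'\le k$.

Now fix $j\in J\setminus K$. We claim that $[V,j]=0$ for every tuple $V$ from $K$ whose length is between $k'+1$ and $k+1$. This holds for length $k+1$. For a shorter $V$, choose $i\in K\setminus V$. Then $[V,i,j]=0$ by downward induction, and $[V,i]=0$ because its order exceeds $k'$. By (5.3), $[V,j]=0$.

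Next take $V$ of length $k'$ and $i\in K\setminus V$. The claim gives $[V,j]=h_{ij}[V,i]$, where $[V,i]$ is the leading coefficient of $q$. Any two indices of $K$ lie outside a common $V$, so $h_{ij}$ does not depend on $i\in K$.

Rescale at the index $j$ to make this common value one. Then $[V,j]$ is an ordinary divided difference for every $V$ from $K$. Its vanishing at length $k'+1$ gives $\lambda_j=q(\mu_j)$.

Thus each set $J$ of $d-1$ indices has an interpolant in $\mathcal P_m$. Two such sets share at least $d-2\ge m+1$ indices, so the interpolants agree. Conjugating shows that $\bar\lambda$ is a polynomial of degree at most $m$ in $\lambda$ on the whole spectrum. Since $A$ is diagonalizable, the theorem follows. □

For $s=3$, the same lemma also constrains the norm.

**COROLLARY 5.4.** *Let $d\ge4$, and suppose that the optimal iterates for a single elliptic norm $F$ have a three-term recursion. Then $F$ is an inner product norm on every cyclic subspace of dimension at most $d-2$.*

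*Proof.* Since $A$ is diagonalizable, such a subspace lies in $\mathcal U_{J\setminus i}$ for a suitable choice of $\mathcal W$, $J$ and $i$. By Theorem 4.2, the ratio $(\lambda_j-\lambda_i)/(\mu_j-\mu_i)$ does not depend on $j$.

Lemma 5.2 then says that $y_0(\sum\zeta_j\omega_j)$ is parallel to $\sum h_{ij}\bar\zeta_ju_j$ on $\mathcal U_{J\setminus i}$. The norm $E(y)=(\sum|\omega_jy|^2/h_{ij})^{1/2}$ has the same vectors of least norm. By (N2), $\log F$ and $\log E$ have the same differential, so $F/E$ is constant. □

**5.3. A sequence of inner products.** When the inner product changes with the step, the polynomial relation between $\lambda$ and $\bar\lambda$ is replaced by a rational one with a positive denominator. Rational relations also arise for multiple recursions, where they are known to force a line or a circle once $d$ is large [Li07]. Here positivity excludes the circle.

**THEOREM 5.5.** *Let $d>(s-1)^2$. There exist HPD matrices $B_1,B_2,\dots$ such that the optimal iterates for the norms $\|\cdot\|_{B_n}$ have an $s$-term recursion if and only if $A$ is diagonalizable with collinear eigenvalues.*

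*Proof.* Sufficiency follows from Theorem 2.1. For necessity, note that $d\ge m^2+2m+2\geq 2s-1$, so we are in Case II. Regard $\lambda$, $\mu$ and the $t_l$ of (5.2) as functions of the index $j$. Write $t_k\mathcal P_r$ for the space of functions $t_k\,q(\mu)$ with $q\in\mathcal P_r$.

We claim that, for each tuple $T$ of length $l$ with $1\le l\le m$, there is a $k$ with $l\le k\le m$ such that

$$[T,\cdot\,]\in t_k\mathcal P_{k-l}\quad\text{on }J\setminus T.\tag{5.4}$$

For $l=m$, Lemma 5.2 shows that $[T,\cdot\,]$ is a multiple of $t_m$.

Let $l<m$, assume the claim for $l+1$, and put $a=[T,\cdot\,]$. For each $i\in J\setminus T$, set $c_i=a(i)/t_l(i)$. By (5.3) and the induction hypothesis,

$$a-c_it_l\in t_{k_i}\mathcal P_{k_i-l}\quad\text{on }J\setminus T$$

for some $k_i$ with $l<k_i\le m$. Since $|J\setminus T|>m^2$, one value $k$ occurs as $k_i$ for more than $m$ indices $i$.

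If two of these indices have different $c_i$, then $t_l$ and $a$ both lie in $t_k\mathcal P_{k-l}$. Otherwise they share a value $c$. Then $a-ct_l$ vanishes at more than $m$ points and is zero. In both cases (5.4) holds.

For $l=1$, the claim gives $(\lambda-\lambda_i)t_0\in t_{k_i}\mathcal P_{k_i}$ on $J$, with $1\le k_i\le m$. Two indices share a value $k$, so $t_0$ and $\lambda t_0$ both lie in $t_k\mathcal P_k$. Hence there are $\phi,\psi\in\mathcal P_m$ such that

$$\lambda_j=\frac{\phi(\mu_j)}{\psi(\mu_j)},\qquad\psi(\mu_j)=\frac{t_0(j)}{t_k(j)}>0\qquad(j\in J).\tag{5.5}$$

Let $\rho=\phi/\psi$, and let $\bar\rho$ have the conjugate coefficients. Each $\lambda_j$, $j\in J$, is a fixed point of $\rho\circ\bar\rho$, a rational function of degree at most $m^2$. Since $|J|>m^2+1$, this composition is the identity.

So $\rho$ has degree one, and $\zeta\mapsto\rho(\bar\zeta)$ is the reflection in a line or circle that contains these eigenvalues. For a circle, $\rho$ has a finite pole, so $\psi$ is not constant. A nonconstant polynomial in $\mathcal P_m$ is real at no more than $2m$ points of a circle. This contradicts (5.5), because $|J|>2m$.

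Thus every set of $d-1$ eigenvalues is collinear, and so is the whole spectrum. By Corollary 3.4, $A$ is diagonalizable. □

For small $d$, relation (5.5) produces methods that no fixed inner product allows.

**Example 5.6.** Let $D=\operatorname{diag}(1,2,3,\mathrm i,-\mathrm i)$ and $A=I+D$. A polynomial in $\mathcal P_2$ that fixes the three real eigenvalues is the identity, so $A$ is not $B$-normal(2) for any $B$. Since $d=5$, Theorem 2.1 excludes a four-term CG method.

Put $\psi(\zeta)=\zeta^2+6$ and $\phi(\zeta)=6\zeta^2-5\zeta+6$. Then

$$\psi(D^*)=\operatorname{diag}(7,10,15,5,5),\qquad D\,\psi(D^*)=\phi(D^*).$$

Take $B_1=B_2=I$, and $B_n=\psi(D^*)^{-1}$ for $n\ge3$. We show that the optimal iterates have a four-term recursion for every $x_0$.

Each $B_nA$ has a positive definite Hermitian part. So for $n<d(r_0,A)$, the $n$th residual polynomial has exact degree $n$; otherwise a further factor $I-\alpha A$ would reduce the error. The final polynomial is a multiple of the minimal polynomial of $r_0$, and also has full degree. We may therefore take $p_n=z_n$.

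The only condition in (2.1) that is not automatic is

$$Az_3\in\mathrm{sp}\{z_1,\dots,z_4\}\quad\text{when }d(r_0,A)=5.$$

Define $\xi$ by $\xi e_0=1$ and $\xi A^je_0=0$ for $1\le j\le4$. Minimizing over (3.1) gives $e_{4-k}\in B_{4-k}^{-1}\mathcal K_{k+1}(\xi^*,D^*)$. Hence $e_1,\dots,e_4$ lie in $\mathcal Z=\mathcal K_4(\xi^*,D^*)$, and the independent vectors $z_1,\dots,z_4$ span $\mathcal Z$.

Finally, $z_3\in\psi(D^*)\mathcal K_2(\xi^*,D^*)$. Thus $Dz_3\in\phi(D^*)\mathcal K_2(\xi^*,D^*)\subset\mathcal Z$, and $Az_3\in\mathcal Z$.

## 6. Conclusion.

For three-term recursions, the dependence of a variable metric on the initial guess cannot be replaced by any smooth norms chosen in advance. Even with a different norm at each step, the admissible matrices are those of Faber and Manteuffel.

For $s$-term recursions, a single elliptic norm gives no new matrices when $d\ge2s-1$. A sequence of inner products gives none when $d>(s-1)^2$, although Example 5.6 shows that it can for smaller $d$.

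Several cases are not settled here. The proofs use complex initial guesses, and they do not apply to the $\ell^1$ and $\ell^\infty$ norms. For $s\ge4$ we have not treated smooth norms that are not elliptic, step-dependent norms other than inner product norms, or a single elliptic norm with $s<d<2s-1$. Methods whose directions come from coupled recursions, such as the quasi-minimal residual method, fall outside Definition 2.2.
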